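\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{On Explicit Khatri-Rao Products with Restricted Isometry Order\\ Beyond the Factor Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The columnwise Khatri-Rao product of two $m\times n$ matrices has $m^2$ rows, but the deterministic bound of Khanna and Murthy on its $k^{\text{th}}$ order restricted isometry constant ($k$-RIC) requires $k\le m$. They conjectured that larger orders are possible, and asked whether randomness can be removed from their dimension-dependent bounds. We give two constructions that run in deterministic polynomial time. Both have $n=\lceil\rho m^2\rceil$ columns, and both hold for every fixed $\rho\ge1$ and $\epsilon>0$ once $m$ is large. In the first, the $k$-RIC is at most a constant less than one, independent of $m$, for all $k\le m^{2-\epsilon}$. The exponent $2$ is optimal, and the construction extends to any fixed number of factors. In the second, the factors have unit norm columns and the $k$-RIC is at most any prescribed constant $\delta>0$ for all $k\le m^{11/8-\epsilon}$. Measured against the $m^2$ rows of the product, this is the exponent $11/16$. It exceeds the exponent $2/3$ recently obtained for explicit matrices on which no structure is imposed.
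\end{abstract}

\begin{IEEEkeywords}
Khatri-Rao product, restricted isometry property, explicit construction, square-root bottleneck, uncertainty relation, condenser.
\end{IEEEkeywords}

\section{Introduction}
Given $m\times n$ matrices $\mb A=[\mb a_1,\dots,\mb a_n]$ and $\mb B=[\mb b_1,\dots,\mb b_n]$, their columnwise Khatri-Rao (KR) product \cite{KR} is the $m^2\times n$ matrix
\begin{equation}
\mb A\odot\mb B=[\mb a_1\otimes\mb b_1\;\;\cdots\;\;\mb a_n\otimes\mb b_n].
\end{equation}
It is the sensing matrix whenever a vector $\mb x$ is observed through $\mb A\,\diag(\mb x)\,\mb B^T$, that is, through
\begin{equation}\label{model}
\mb y=(\mb A\odot\mb B)\mb x+\mb w,
\end{equation}
where $\mb w$ is noise. When $n>m^2$, stable recovery of a sparse $\mb x$ is usually deduced from the restricted isometry property (RIP) \cite{CT,FR}. The $k$-RIC $\delta_k(\mb\Phi)$ of a matrix $\mb\Phi$ is the least $\delta$ such that
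\begin{equation}
(1-\delta)\|\mb x\|_2^2\le\|\mb\Phi\mb x\|_2^2\le(1+\delta)\|\mb x\|_2^2
\end{equation}
for every $\mb x$ with at most $k$ nonzero entries.

Neither factor alone can distinguish all vectors of sparsity greater than $m$. The attraction of \eqref{model} is that the product may do so. We ask how far beyond $m$ one can go when the factors must be produced by a deterministic polynomial time algorithm.

\subsection{Applications involving Khatri-Rao matrices}
\subsubsection{\textbf{Support recovery from covariances}}
If $m$ sensors observe uncorrelated sources through a matrix $\mb A$, the vectorized covariance of the observations is $(\mb A\odot\mb A)\mb x$, where $\mb x$ lists the source powers \cite{PV}. The cross-covariance of two arrays gives $(\mb A\odot\mb B)\mb x$. Having more sources than sensors means $k>m$.

\subsubsection{\textbf{PARAFAC models}}
A three-way array with loading matrices $\mb A,\mb B,\mb C$ unfolds to $(\mb A\odot\mb B)\mb C^T$ \cite{SB}. For known $\mb A$ and $\mb B$, a bound on $\delta_{2k}(\mb A\odot\mb B)$ controls how stably the array determines a matrix $\mb C$ with $k$ nonzero columns.

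\subsection{Related Work}
Khanna and Murthy \cite{KM} proved that $\delta_k(\mb A\odot\mb B)\le\max(\delta_k(\mb A),\delta_k(\mb B))^2$ for $k$-RIP factors with unit norm columns. This requires $k\le m$. For random subgaussian factors and a fixed RIC, they showed that $m$ of order $k\log n$ suffices. They conjectured that the RIP persists for $k>m$, and listed two further problems: treating three or more factors, and removing the randomness. Fengler and Jung \cite{FJ}, using \cite{ALPT}, later proved that centered random self KR products have RIP order proportional to $m^2/\log^2(en/m^2)$.

For explicit factors we know of no earlier RIC bound that is uniform in $m$ and applies when $k/m\to\infty$ and $n\ge2m^2$. The order $m$ is the square root of the number $M=m^2$ of rows, and coherence arguments stop there for all matrices. Without the KR constraint, Bourgain et al.\ \cite{BDFKK} reached order $M^{1/2+\epsilon_0}$ with small RIC, for a very small $\epsilon_0>0$. K\"ummerle and Mixon \cite{KuMi} recently reached $M^{2/3-o(1)}$, with vanishing RIC and $n/M$ growing logarithmically. They also showed that no argument using only the moduli of the Gram entries can pass the exponent $2/3$. If the RIC need only be bounded away from one, the spread subspaces of Guruswami, Lee and Razborov \cite{GLR} allow much larger orders. None of these constructions is given as a KR product.

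Several of our tools are borrowed. Our first proof adapts the expander code argument of \cite{GLR}. Our hash functions combine the linear condenser of Li and Zhong \cite{LZ} with the curve merger of \cite{DW,DKSS}. Our uncertainty relations follow the recursion of Indyk \cite{Indyk} and of Fawzi, Hayden and Sen \cite{FHS}. The use of a constant-size inner code follows Alon, Edmonds and Luby \cite{AEL}, and the fourth moment estimate is in the spirit of Bourgain's extractor \cite{Bourgain}. We prove the versions that we need.

\subsection{Main Contributions}
We construct two families of explicit KR products. In both, the ratio of columns to rows is an arbitrary fixed constant and $m$ is sufficiently large.
\begin{enumerate}
\item Products of $r$ factors, for any fixed $r\ge2$, whose RIC of order $m^{r-\epsilon}$ is bounded away from one uniformly in $m$. This gives stable $\ell_1$ recovery with the optimal sparsity exponent.
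\item Products of two factors with unit norm columns whose RIC of order $m^{11/8-\epsilon}$ is below any prescribed constant. This is the main result.
\end{enumerate}

The second construction hashes the columns in several ways, so that most of any sparse vector falls into lightly loaded cells. A fourth moment estimate handles this part, and an uncertainty relation handles the rest. The difficulty specific to KR products is that a column must remain a rank-one tensor when the hashed copies are stacked. We meet it by letting only $\mb A$ depend on the hash. The columns of $\mb B$ are then never rearranged, so they need an estimate that holds for arbitrary supports inside each cell. Real Clifford matrices provide one.

Secs.~\ref{sec:first} and~\ref{sec:second} state the two results. Secs.~\ref{sec:pre1} and~\ref{sec:pre2} collect the tools, and Secs.~\ref{sec:proof1} and~\ref{sec:proof2} contain the proofs. Sec.~\ref{sec:conc} concludes.

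\emph{Notation:} Logarithms are to base $2$, $\F$ is the field with two elements, and $[d]=\{1,\dots,d\}$. The operator norm, Frobenius norm and largest entry modulus of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. Sets used as subscripts denote restrictions. The standard basis vectors are $\mb e_x$, and coordinates of $\Real^{2^L}$ are indexed by $\F^L$. For $h=2^L$, the Hadamard matrix $\mb H=\mb H_h$ has entries $h^{-1/2}(-1)^{x\cdot x'}$. Constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$, may depend on all parameters declared fixed. An object is \emph{explicit} if a deterministic algorithm, which may depend on those parameters, computes it in time polynomial in $m$ (or $2^L$) and the requested precision.

\section{Explicit $k$-RIC Bound of Nearly Maximal Order}\label{sec:first}
Our first result shows that explicit factors lose nothing in the sparsity exponent.

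\begin{theorem}\label{thm1}
Fix an integer $r\ge2$, $\rho\ge1$ and $\epsilon\in(0,1)$. There is a constant $\delta_0<1$ with the following property. For every sufficiently large $m$ and $n=\lceil\rho m^r\rceil$, there are explicit real $m\times n$ matrices $\mb A_1,\dots,\mb A_r$, all of whose columns have the same norm, such that $\mb\Phi=\mb A_1\odot\cdots\odot\mb A_r$ satisfies $\|\mb\Phi\|\le1$ and
\[
\delta_k(\mb\Phi)\le\delta_0\qquad\text{for all }k\le m^{r-\epsilon}.
\]
\end{theorem}
\begin{proof}
See Sec.~\ref{sec:proof1}.
\end{proof}

\emph{Remark 1:} Any $m^r+1$ columns of $\mb\Phi$ are dependent, so the exponent $r$ is optimal when $\rho>1$. Linear independence of every $k$ columns already gives $\delta_k<1$ after scaling. The content of the theorem is that $\delta_0$ does not depend on $m$.

\emph{Remark 2:} Apply Theorem~\ref{thm1} with $\epsilon/2$, and let $k_1=\lfloor m^{r-\epsilon/2}\rfloor$. Separating the $k_1$ largest entries of an arbitrary vector $\mb v$ gives $\|\mb v\|_2=O(\|\mb\Phi\mb v\|_2+\|\mb v\|_1/\sqrt{k_1})$. For large $m$, this implies the $\ell_2$-robust null space property of order $\lfloor m^{r-\epsilon}\rfloor$. Hence $\ell_1$ minimization stably recovers every vector of that sparsity \cite[Thm.~4.22]{FR}. For $r=2$, stack $\mb A_1$ on $\mb A_2$ to form a matrix $\mb C$ with $2m$ rows. The self KR product $\mb C\odot\mb C$ contains the rows of $\mb\Phi$, so it has the same recovery guarantee.

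\section{Explicit $k$-RIC Bound with Arbitrarily Small Constant}\label{sec:second}
The constant $\delta_0$ above is close to one. Our second result gives a near isometry.

\begin{theorem}\label{thm2}
Fix $\rho\ge1$ and $\epsilon,\delta\in(0,1)$. For every sufficiently large $m$ and $n=\lceil\rho m^2\rceil$, there are explicit real $m\times n$ matrices $\mb A$ and $\mb B$ with unit norm columns such that
\[
\delta_k(\mb A\odot\mb B)\le\delta\qquad\text{for all }k\le m^{11/8-\epsilon}.
\]
\end{theorem}
\begin{proof}
See Sec.~\ref{sec:proof2}.
\end{proof}

\emph{Remark 3:} Let $\rho>2$. By \cite[Thm.~4]{KuMi}, an estimate that replaces the Gram entries by their moduli cannot give $\delta_k<1$ once $k/m^{4/3}\to\infty$. The probabilistic proofs in \cite{KM} are of this type. Since $11/8>4/3$, Theorem~\ref{thm2} has to use cancellation among the entries.

\emph{Remark 4:} Two different factors are necessary. If $\mb A$ is real with unit norm columns and $|S|=k$, then $\|(\mb A\odot\mb A)\mb 1_S\|_2^2=\|\mb A_S\mb A_S^T\|_F^2\ge k^2/m$. Hence $\delta_k(\mb A\odot\mb A)\ge k/m-1$.

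\section{Preliminaries for the Bound of Nearly Maximal Order}\label{sec:pre1}
\subsection{Mutually Unbiased Bases}
\begin{proposition}[Kerdock bases \cite{CCKS}]\label{mub}
If $b\ge4$ is a power of $4$, there are explicit orthogonal $b\times b$ matrices $\mb M_1,\dots,\mb M_{b/2}$ with $\|\mb M_j^T\mb M_{j'}\|_{\max}=b^{-1/2}$ for $j\ne j'$.
\end{proposition}

\subsection{Linear Hash Families}
We call the fibers of a linear map $g:\F^L\to\F^\ell$ its \emph{cells}. The map is \emph{systematic} if $g(i,f)=i+\mb Tf$ for $(i,f)\in\F^\ell\times\F^{L-\ell}$ and some binary matrix $\mb T$. In a family of such maps $g_y$, with matrices $\mb T_y$, the index $y$ is called the \emph{seed}.

\begin{lemma}\label{some}
Fix $\gamma\in(0,1)$. There is a constant $d$ such that, for all large $L$ and all $0\le\ell\le L$, there are explicit systematic maps $g_1,\dots,g_d:\F^L\to\F^\ell$ with
\[
\max_y|g_y(X)|\ge2^{-\gamma L}\min(|X|,2^\ell)\qquad\text{for every }X\subseteq\F^L.
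\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:some}.
\end{proof}

\section{Proof of the Bound of Nearly Maximal Order (Theorem~\ref{thm1})}\label{sec:proof1}
Let $\gamma=\epsilon/(10r)$ and take $d$ from Lemma~\ref{some}. Put
\[
L_0=\lfloor\log(m/d)\rfloor,\quad L=rL_0,\quad b=4^{\lceil3\gamma L\rceil},\quad\ell=L-\log b,\quad R=\lceil2\rho\rceil(2d)^r.
\]
For large $m$ we have $2R\le b\le2^{L_0}$, $k\le2^\ell$ and $R2^L\ge n$.

Cut the string $(g_y(i,f),f)\in\F^L$ into $r$ consecutive strings $\pi_{y,1},\dots,\pi_{y,r}$ of length $L_0$. The last one contains $f$. Columns are indexed by $(j,i,f)\in[R]\times\F^\ell\times\F^{L-\ell}$. That column of $\mb A_s$ is
\[
\sum_{y}\mb e_y\otimes\mb e_{\pi_{y,s}}\quad(s<r),\qquad\qquad\sum_y\mb e_y\otimes(\mb I\otimes\mb M_j)\mb e_{\pi_{y,r}}\quad(s=r).
\]
It has length $d2^{L_0}\le m$ and norm $\sqrt d$.

The rows of $\mb\Phi=\mb A_1\odot\cdots\odot\mb A_r$ split into $d^r$ blocks, one for each tuple $(y_1,\dots,y_r)$. The map $(i,f)\mapsto(\pi_{y_1,1},\dots,\pi_{y_r,r})$ is a bijection, because it keeps $f$ and shifts $i$ by a function of $f$. Each block is therefore a concatenation of $R$ orthogonal matrices, and
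\begin{equation}\label{upper}
\|\mb\Phi\|^2\le d^rR.
\end{equation}

Let $\mb\Phi_y$ be the block of $(y,\dots,y)$. Its columns are $\mb e_{g_y(i,f)}\otimes\mb M_j\mb e_f$. Put $\tau=\sqrt b/2$. By Gershgorin's theorem,
\begin{equation}\label{light}
\|\mb\Phi_y\mb x\|_2^2\ge\|\mb x\|_2^2/2\quad\text{if $\mb x$ has at most $\tau$ nonzero entries in each cell of $g_y$.}
\end{equation}

Now let $\mb x$ be $k$-sparse with support $S_0$. Given $S_t$, let $S_{t,y}$ consist of its elements whose $g_y$-cell contains at most $\tau$ elements of $S_t$. Put $S_{t+1}=S_t\setminus\bigcup_yS_{t,y}$. The set $X$ of pairs $(i,f)$ occurring in $S_{t+1}$ has $|X|\le2^\ell$, and $|g_y(X)|\le|S_t|/\tau$ for every $y$. Lemma~\ref{some} gives
\[
|S_{t+1}|\le R|X|\le R2^{\gamma L}|S_t|/\tau\le2^{-\gamma L}|S_t|.
\]
Thus $S_t$ is empty for $t>1/\gamma$.

Let $w_t=\|\mb x_{S_0\setminus S_t}\|_2$. Different cells occupy different rows of $\mb\Phi_y$, so \eqref{light} yields
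\[
\|\mb x_{S_{t,y}}\|_2/\sqrt2\le\|\mb\Phi_y\mb x_{S_t}\|_2\le\|\mb\Phi\mb x\|_2+\sqrt R\,w_t.
\]
Hence $w_{t+1}\le w_t+\sqrt2\,d(\|\mb\Phi\mb x\|_2+\sqrt R\,w_t)$, with $w_0=0$. After a constant number of steps we get $\|\mb x\|_2\le C\|\mb\Phi\mb x\|_2$ for a constant $C$.

Multiply each factor by $(d^rR)^{-1/(2r)}$, pad it with zero rows, and keep $n$ columns. By \eqref{upper}, the theorem holds with $\delta_0=1-1/(C^2d^rR)$. \qed

\section{Preliminaries for the Bound with Small Constant}\label{sec:pre2}
\subsection{Hashing with Few Bad Seeds}
Lemma~\ref{some} provides one good seed. We now need most seeds to be good.

\begin{lemma}\label{most}
Fix $\gamma,\eta\in(0,1)$. There is a constant $d$ such that, for all large $L$ and all $0\le\ell\le L$, there are explicit systematic maps $g_1,\dots,g_d:\F^L\to\F^\ell$ with these properties.
\begin{enumerate}
\item[(a)] If $\mc K_1,\dots,\mc K_d\subseteq\F^\ell$ have size at most $u<2^{\ell-\gamma L}$, then at most $2^{\gamma L}u$ points $x$ satisfy $g_y(x)\in\mc K_y$ for $\eta d$ or more seeds $y$.
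\item[(b)] If $\ell\le L/2$ and $y\ne y'$, then $|\ker(\mb T_y+\mb T_{y'})|=O(2^{L-2\ell})$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:most}.
\end{proof}

Copying a signal once for each seed would cost a factor $d$ in rows. The following matrix replaces this by a factor $G$ that is chosen before $\eta$ and $d$.

\begin{lemma}\label{inner}
For every integer $G\ge1$ there is $\eta\in(0,1)$ with the following property. For every large multiple $d$ of $G$, there is a rational orthogonal matrix $[\mb E_1,\dots,\mb E_G]$, with blocks of size $d\times(d/G)$, such that any set of at most $\eta d$ rows of any one block forms a matrix of norm at most $7/\sqrt G$.
\end{lemma}
\begin{proof}
Choose $\eta$ with $(9e/\eta)^\eta\le e^{1/G}$, and draw the matrix from Haar measure. For fixed unit vectors, $|\mb u^T\mb E_\theta\mb v|>3/\sqrt G$ has probability at most $2e^{-9d/(2G)}$. Take a union bound over the $G$ blocks, at most $(e/\eta)^{\eta d}$ row sets, and $1/4$-nets of sizes at most $9^{\eta d}$ and $9^{d/G}$. The total probability tends to zero, because $1+\ln9<9/2$. So some choice makes all the norms at most $6/\sqrt G$. Rational matrices are dense in the orthogonal group.
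\end{proof}

\subsection{Clifford Matrices and Thin Sets}
For $u,v\in\F^L$ let $\mb X_u\mb e_x=\mb e_{x+u}$ and $\mb Z_v\mb e_x=(-1)^{v\cdot x}\mb e_x$. An orthogonal matrix is \emph{Clifford} if conjugation by it permutes the matrices $\pm\mb X_u\mb Z_v$. These matrices form a group \cite{CCKS}. It contains $\mb H$, the linear permutations of $\F^L$, and the diagonal matrices $\diag((-1)^{Q(x)})$ with $\deg Q\le2$. If $\mb U$ is Clifford, so is $\mb I\otimes\mb U$. The following normal form is standard.

\begin{lemma}\label{normal}
Up to signed permutations of its rows and columns, a Clifford matrix $\mb U$ equals $\mb I\otimes\mb H_h$ with $h=\|\mb U\|_{\max}^{-2}$.
\end{lemma}
\begin{proof}
Write $\mb U\mb Z_v\mb U^T=\pm\mb X_{Mv}\mb Z_{Nv}$. The maps $M,N$ are linear and $\ker M\cap\ker N=0$. Column $f$ of $\mb U$ is an eigenvector of this matrix with eigenvalue $(-1)^{v\cdot f}$. The equations with $v\in\ker M$ confine its support to an affine space of dimension $\operatorname{rank}M$. The other equations make its modulus invariant under $\operatorname{im}M$. So each column has constant modulus on one coset of $\operatorname{im}M$ and vanishes elsewhere. The entrywise ratio $\phi$ of columns $f,f'$ with equal support satisfies $\phi(x+Mv)=(-1)^{v\cdot(f+f')}\phi(x)$, so it is a character up to sign. By orthogonality, each coset carries each character exactly once.
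\end{proof}

Identify $\F^L$ with the field of order $2^L$. A \emph{random quadratic sign matrix} is $\mb\Sigma=\diag((-1)^{c+\mathrm{Tr}(\alpha x+\beta x^3)})$, where $c\in\F$ and $\alpha,\beta\in\F^L$ are uniform. It is Clifford, and its signs are $4$-wise independent \cite{ABI}. A product of two independent copies has the same distribution.

\begin{lemma}\label{flat}
Let $\mb U,\mb V$ be Clifford, with $\sum_xU_{xf}^2V_{xf'}^2\le C2^{-L}$ for all $f,f'$. Then $\EE\|\mb U^T\mb\Sigma\mb V\|_{\max}^2\le3C2^{-L}$.
\end{lemma}
\begin{proof}
Each entry $Y$ of $\mb U^T\mb\Sigma\mb V$ satisfies $\EE Y^4\le3(\EE Y^2)^2\le3C2^{-L}\EE Y^2$. The sum of the fourth powers of all entries thus has mean at most $3C$. By Lemma~\ref{normal}, that sum equals $2^L\|\mb U^T\mb\Sigma\mb V\|_{\max}^2$.
\end{proof}

By Markov's inequality, any constant number of such products can be made $O(2^{-L/2})$ in $\|\cdot\|_{\max}$ simultaneously. Exhaustive search finds the signs in time $2^{O(L)}$.

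Call $S\subseteq[a]\times[h]$ \emph{$\tau$-thin} if every fiber $S_u=\{f:(u,f)\in S\}$ has at most $\tau$ elements. For an $a\times a$ matrix $\mb W$, let $\nu(\mb W)$ be the least number such that
\begin{equation}\label{nu}
\|(\mb W\otimes\mb H_h)_{S,T}\|\le\nu(\mb W)\,\tau^{3/4}h^{-3/8}
\end{equation}
for all $h$, all $\tau$, and all $\tau$-thin $S,T$. The function $\nu$ is subadditive, and its value on a block diagonal matrix is its largest value on a block. Define also
\[
\kappa(\mb W)=\sup\Big|\sum_{u,u',v,v'}W_{uv}W_{uv'}W_{u'v}W_{u'v'}\langle\mb p_{uu'},\mb q_{vv'}\rangle\Big|,
\]
where $\mb p_{uu'}$ and $\mb q_{vv'}$ range over Euclidean vectors of norm at most one.

\begin{lemma}\label{fourth}
For every $\mb W$, we have $\nu(\mb W)^4\le\kappa(\mb W)$.
\end{lemma}
\begin{proof}
Let $\mb p_{uu'}(x)$ count the pairs $(f,f')\in S_u\times S_{u'}$ with $f+f'=x$, and define $\mb q_{vv'}$ from $T$ in the same way. These vectors have $\ell_1$-norm at most $\tau^2$ and entries at most $\tau$. Their squared $\ell_2$-norms are thus at most $\tau^3$. Since $H_{fg}H_{fg'}H_{f'g}H_{f'g'}=h^{-3/2}H_{f+f',g+g'}$, the matrix $\mb Y=(\mb W\otimes\mb H)_{S,T}$ satisfies
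\[
\|\mb Y\|^4\le\mathrm{tr}(\mb Y\mb Y^T)^2=h^{-3/2}\sum W_{uv}W_{uv'}W_{u'v}W_{u'v'}\langle\mb p_{uu'},\mb H\mb q_{vv'}\rangle\le\kappa(\mb W)\tau^3h^{-3/2}.\qedhere
\]
\end{proof}

\subsection{Spreading Families}
\begin{defn}
A family $(\mb V_\omega)_{\omega\in\mc I}$ of orthogonal $N\times N$ matrices is $(\sigma,\lambda)$-spreading if
\[
\frac1{|\mc I|}\sum_\omega\|(\mb V_\omega^T\mb v)_{S_\omega}\|_2^2\le\lambda\|\mb v\|_2^2
\]
for all $\mb v$ and all sets $S_\omega$ of size at most $\sigma N$.
\end{defn}

For a systematic map $g_y$, let $\mb P_y$ be the permutation matrix of the involution $(i,f)\mapsto(g_y(i,f),f)$.

\begin{lemma}\label{step}
Take the maps of Lemma~\ref{most} with $\ell\le L/2$, and put $K=2^{\gamma L}$. Let $\mb D_1,\dots,\mb D_R$ be orthogonal of order $2^L$, with $\|\mb D_\mu^T\mb D_{\mu'}\|_{\max}\le K2^{-L/2}$ for $\mu\ne\mu'$. Let $(\mb V_\omega)_{\omega\in\mc I}$ be $(\sigma,\lambda)$-spreading of order $2^{L-\ell}$, and let $\mb G_{y,z}$ be any orthogonal matrices of that order. Then the family
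\[
\mb D_\mu\mb P_y\,\diag_{z\in\F^\ell}(\mb G_{y,z}\mb V_\omega),\qquad(\mu,y,\omega)\in[R]\times[d]\times\mc I,
\]
is $\big(\sigma/(2R|\mc I|K^2),\ \lambda+\eta+2/R\big)$-spreading.
\end{lemma}
\begin{proof}
Let $\|\mb v\|_2=1$ and $\mb v_\mu=\mb D_\mu^T\mb v$. For given $(\mu,y)$, call block $z$ heavy if some $S_{\mu,y,\omega}$ has more than $\sigma2^{L-\ell}$ elements in it. At most $u=2^\ell/(2RK^2)$ blocks are heavy. After averaging over $\omega$, the other blocks contribute at most $\lambda$.

The heavy blocks contribute at most the sum of $\mb v_\mu(x)^2$ over the $x$ for which $g_y(x)$ is heavy. By Lemma~\ref{most}(a), the average of this sum over $y$ is at most $\eta+\|(\mb v_\mu)_{X_\mu}\|_2^2$, for a set with $|X_\mu|\le Ku$. The columns of the matrices $\mb D_\mu$ indexed by the sets $X_\mu$ number at most $2^{L/2}/(2K)$ in total. Their Gram matrix has norm at most $2$ by Gershgorin's theorem. Hence $\sum_\mu\|(\mb v_\mu)_{X_\mu}\|_2^2\le2$.
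\end{proof}

The next two lemmas supply the bases for $\mb B$ and for $\mb A$, respectively.

\begin{lemma}\label{tree}
Fix $t\ge1$ and $\gamma,\lambda\in(0,1)$. Let $L_0>\dots>L_t$ be integers with $L_i\ge L_{i-1}/2$ and $L_0$ large. There is an explicit family of Clifford matrices $\mb V_\beta$ of order $2^{L_0}$, indexed by $\beta=(\beta_1,\dots,\beta_t)$ in a product of sets of constant size, with these properties.
\begin{enumerate}
\item[(a)] The family is $(2^{-L_t-\gamma L_0},\lambda)$-spreading.
\item[(b)] We have $\|\mb V_\beta\|_{\max}=O(2^{-L_0/2})$. If $\beta$ and $\beta'$ first differ in position $i$, then $\|\mb V_\beta^T\mb V_{\beta'}\|_{\max}=O(2^{-L_{i-1}/2})$.
\item[(c)] For each $i$, $\mb V_\beta=\mb C_{\beta_1,\dots,\beta_i}(\mb I\otimes\mb V'_{\beta_{i+1},\dots,\beta_t})$, with orthogonal factors and $\mb V'$ of order $2^{L_i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
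Start with the single matrix $\mb H$ of order $2^{L_t}$, which is trivially $(2^{-L_t-1},0)$-spreading. Given the family $(\mb V'_\omega)$ of order $2^{L_i}$, put $L=L_{i-1}$ and $\ell=L-L_i$. Apply Lemma~\ref{most} with parameters $\gamma/(3t)$ and $\lambda/(2t)$, and define
\[
\mb V_{(\mu,y),\omega}=\mb\Sigma_\mu\mb H\mb\Sigma'_y\mb Y_{y,\omega},\qquad\mb Y_{y,\omega}=\mb P_y(\mb I\otimes\mb V'_\omega),\qquad1\le\mu\le\lceil4t/\lambda\rceil,
\]
with quadratic sign matrices $\mb\Sigma_\mu$ and $\mb\Sigma'_y$. This form gives (c).

The entries of $\mb Y_{y,\omega}$ are $O(2^{-L_i/2})$. If $y\ne y'$, a column of $\mb Y_{y,\omega}$ and a column of $\mb Y_{y',\omega'}$ overlap in $O(2^{2L_i-L})$ positions, by Lemma~\ref{most}(b). By Lemma~\ref{flat}, we can therefore choose the $\mb\Sigma'_y$ so that the entries of
\[
\mb H\mb\Sigma'_y\mb Y_{y,\omega}\qquad\text{and}\qquad\mb Y_{y,\omega}^T\mb\Sigma'_y\mb\Sigma'_{y'}\mb Y_{y',\omega'}\quad(y\ne y')
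\]
are all $O(2^{-L/2})$. By the same lemma, we then choose the $\mb\Sigma_\mu$ so that this bound holds for $\mb H\mb\Sigma_\mu\mb\Sigma_{\mu'}\mb H$ and $\mb V_{(\mu,y),\omega}^T\mb V_{(\mu',y'),\omega'}$ whenever $\mu\ne\mu'$. This proves (b) by induction.

Lemma~\ref{step} applies with $\mb D_\mu=\mb\Sigma_\mu\mb H$ and diagonal $\mb G_{y,z}$. Each of the $t$ steps multiplies $\sigma$ by $\Omega(2^{-2\gamma L_0/(3t)})$ and adds at most $\lambda/t$ to the second parameter. This proves (a).
\end{proof}

\begin{lemma}\label{generic}
Fix $\gamma,\lambda\in(0,1)$. For every sufficiently large $a$ that is a power of $4$, there is an explicit $(a^{-\gamma},\lambda)$-spreading family $(\mb W_j)_{j\in\mc J}$ of order $a$ and constant size, with $\nu(\mb W_j^T\mb W_{j'})\le a^{1/4+\gamma}$ for all $j,j'$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

\section{Proof of the Bound with Small Constant (Theorem~\ref{thm2})}\label{sec:proof2}
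\subsection{The Construction}
We may assume $\epsilon\le1/8$. Put $\gamma=\epsilon/10$, $\lambda=\delta^2/(10^5\rho)$ and $L=\lfloor\log m\rfloor$. Choose powers of four
\[
a\asymp m^{3/8},\qquad b\asymp m^{6\gamma},\qquad D\asymp m^{3/8-4\gamma},
\]
and let $\tau=m^{2\gamma}D$.

Take $(\mb W_j)_{j\in\mc J}$ from Lemma~\ref{generic}. Take $(\mb V_\beta)_{\beta\in\mc B}$ from Lemma~\ref{tree}, applied with $\gamma/2$ and
\[
L_0=L,\quad L_1=2\log D,\quad L_2=\log D,\quad L_i=\lceil L_{i-1}/2\rceil\quad(3\le i\le t).
\]
Here $t\ge3$ is a constant with $L_t\le\gamma L/2$. Both families are $(m^{-\gamma},\lambda)$-spreading. Testing the definition on a single column shows that $|\mc J|\ge1/\lambda$. By Lemma~\ref{flat}, choose quadratic sign matrices $\mb\Sigma_j$ such that
\begin{equation}\label{crossflat}
\|\mb V_\beta^T\mb\Sigma_j\mb\Sigma_{j'}\mb V_{\beta'}\|_{\max}=O(m^{-1/2})\qquad\text{for $j\ne j'$ and all $\beta,\beta'$.}
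\end{equation}

Let $R=|\mc J||\mc B|$. The \emph{class} of $\omega=(j,\beta)$ is $c=(j,\beta_1,\beta_2)$, and its \emph{tail} is $\theta=(\beta_3,\dots,\beta_t)$. There are at most $\lambda R$ tails. Assign distinct matrices $\mb M_c$ of order $b$ from Proposition~\ref{mub} to the classes.

Put $G=\lfloor R/(5\rho)\rfloor$, so that $5\rho\le R/G\le10\rho$. Since $\lambda R\le G$, we may regard the tails as elements of $[G]$. Take $\eta$ from Lemma~\ref{inner}, and then $d$ from Lemma~\ref{most} with parameters $\gamma/2$ and $\eta$. Repeating all seeds equally often preserves Lemma~\ref{most}(a). We may thus assume that $d$ is a large multiple of $G$ and fix the blocks $\mb E_\theta$. They have constant size and are built into the algorithm.

Let $q$ be the power of two with $m/2<dqb\le m$. Then $a$ divides $q$. A \emph{packet} is a triple
\[
\pi=(i,f,z)\in\F^{\log q}\times\F^{\log b}\times\F^{L-\log D}.
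\]
Lemma~\ref{most} gives systematic maps $g_y(\pi)=i+\mb T_y(f,z)\in\F^{\log q}$. A packet has at most $2\log m$ bits, so the loss factor in Lemma~\ref{most}(a) is at most $m^\gamma$.

Columns are indexed by $(\omega,\pi,p,s)$, with $p\in\F^{\log D}$ and $s\in[d/G]$. The corresponding columns of $\mb A$ and $\mb B$ are
\begin{equation}\label{columns}
\mb a=\sum_{y=1}^d(\mb E_\theta)_{ys}\;\mb e_y\otimes(\mb I_{q/a}\otimes\mb W_j)\mb e_{g_y(\pi)}\otimes\mb M_c\mb e_f,\qquad\quad\mb b=\mb\Sigma_j\mb V_\beta\mb e_{(z,p)}.
\end{equation}
These are unit vectors of length at most $m$, and we pad them with zeros. There are $(R/G)\,dqb\,2^L\ge5\rho m^2/4\ge n$ columns. Deleting columns cannot increase a RIC, so it suffices to analyze the full product $\mb\Phi=\mb A\odot\mb B$.

\emph{The columns of $\mb\Phi$ within one class are orthonormal.} Take two of them. They are orthogonal if $z\ne z'$, by Lemma~\ref{tree}(c), and also if $f\ne f'$. If $(f,z)=(f',z')$ and $i\ne i'$, then $g_y(\pi)\ne g_y(\pi')$ for every $y$, so they are again orthogonal. If $\pi=\pi'$ and $(\theta,s)\ne(\theta',s')$, they use orthogonal columns of $[\mb E_1,\dots,\mb E_G]$. In the remaining case only $p$ differs, and the two vectors $\mb b$ are orthogonal.

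\subsection{Splitting a Sparse Vector}
Let $\mb x$ be a unit vector with at most $k\le m^{11/8-10\gamma}$ nonzero entries. Write $\mb x_c$ and $\mb x_\omega$ for its parts in class $c$ and with index $\omega$. Define the orthogonal matrices
\[
\mb U_\omega=\mb I_{q/a}\otimes\mb W_j\otimes\mb M_c\otimes\mb\Sigma_j\mb V_\beta.
\]
Let $\bxi_{\omega,y}$ be the vector whose entry at $(g_y(\pi),f,z,p)$ is $\sum_s(\mb E_\theta)_{ys}\,\mb x(\omega,\pi,p,s)$. It is $k$-sparse and has norm at most one. By \eqref{columns}, block $y$ of $\mb\Phi\mb x$ equals $\sum_\omega\mb U_\omega\bxi_{\omega,y}$.

Fix a class $c$. The \emph{weight} of a packet is the number of nonzero entries of $\mb x_c$ that belong to it. This is at most $dD$. Let $X$ be a nonempty set of packets, of total weight $w\le k$. Call a cell of $g_y$ heavy if the packets of $X$ in it weigh more than $\tau$ in total. Each seed has at most $u=w/\tau$ heavy cells. For large $m$,
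\[
u\le k/\tau=O(qm^{-2\gamma})<qm^{-\gamma},\qquad\quad m^\gamma u\le m^\gamma dD|X|/\tau<|X|.
\]
By Lemma~\ref{most}(a), some $\pi\in X$ lies in a heavy cell for fewer than $\eta d$ seeds. Call this set of seeds $Y_c(\pi)$ and remove $\pi$ from $X$. Starting from the set of all packets and repeating defines $Y_c(\pi)$ for every $\pi$.

Write $\bxi_{\omega,y}=\bxi^+_{\omega,y}+\bxi^-_{\omega,y}$, where the second term keeps the entries of the packets with $y\in Y_c(\pi)$. Then
\begin{equation}\label{thin}
\bxi^+_{\omega,y}\text{ has at most $\tau$ nonzero entries in each cell.}
\end{equation}
To see this, consider the packets of the cell with $y\notin Y_c(\pi)$. When the first of them was removed, all were still present and the cell was not heavy. Moreover, Lemma~\ref{inner}, applied to each $(\pi,p)$, gives
\begin{equation}\label{badmass}
\sum_y\|\bxi^-_{\omega,y}\|_2^2\le\frac{49}{G}\|\mb x_\omega\|_2^2.
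\end{equation}
Let $\mb v_c^\pm$ be the vector whose block $y$ is $\sum_{\omega\in c}\mb U_\omega\bxi^\pm_{\omega,y}$. Thus $\mb\Phi\mb x=\sum_c(\mb v_c^++\mb v_c^-)$.

\subsection{The Heavy Part}
We first check that $(\mb W_j\otimes\mb\Sigma_j\mb V_\beta)_{j,\beta}$ is $(m^{-2\gamma}/|\mc B|,\,2\lambda)$-spreading. Given sets $S_{j,\beta}$ of this density, mark $u\in[a]$ for $j$ if some $S_{j,\beta}$ has more than $m^{-\gamma}2^L$ elements with first coordinate $u$. Each $j$ has at most $m^{-\gamma}a$ marked values. The marked values contribute at most $\lambda$ by the spreading of $(\mb W_j)$. The others contribute at most $\lambda$ by that of $(\mb V_\beta)$.

Since $k/(a2^L)=O(m^{-10\gamma})$, this applies to sets of size $k$. It extends to the matrices $\mb U_\omega$: enlarge each set so that it contains all indices of the factors $\mb I_{q/a}$ and $\mb M_c$, after which those factors do not affect the norm. Hence $\sum_\omega\|(\mb U_\omega^T\mb v)_{S_\omega}\|_2^2\le2\lambda R\|\mb v\|_2^2$ whenever all $|S_\omega|\le k$. The adjoint inequality and \eqref{badmass} give
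\begin{equation}\label{bad}
\Big\|\sum_c\mb v_c^-\Big\|_2^2\le2\lambda R\sum_{\omega,y}\|\bxi^-_{\omega,y}\|_2^2\le980\lambda\rho\le(\delta/10)^2.
\end{equation}
A class contains at most $\lambda R$ indices $\omega$. So the Cauchy-Schwarz inequality and \eqref{badmass} also give $\|\mb v_c^-\|_2\le(\delta/10)\|\mb x_c\|_2$. By orthonormality within the class, $\|\mb v_c^++\mb v_c^-\|_2=\|\mb x_c\|_2$. Therefore
\begin{equation}\label{diagonal}
(1-\delta/10)^2\le\sum_c\|\mb v_c^+\|_2^2\le(1+\delta/10)^2.
\end{equation}

\subsection{The Light Part}
Let $\omega,\omega'$ lie in different classes $c,c'$, and let $S,T$ be the supports of $\bxi^+_{\omega,y}$ and $\bxi^+_{\omega',y}$. We claim that
\begin{equation}\label{cross}
\|(\mb U_\omega^T\mb U_{\omega'})_{S,T}\|=O(m^{-\gamma}).
\end{equation}

Suppose first that $j=j'$. Then $\mb U_\omega^T\mb U_{\omega'}=\mb I_q\otimes\mb M_c^T\mb M_{c'}\otimes\mb V_\beta^T\mb V_{\beta'}$ is block diagonal over the cells. Here $\beta$ and $\beta'$ differ in position $1$ or $2$, so Lemma~\ref{tree}(b) bounds the entries by $O(b^{-1/2}D^{-1})$. By \eqref{thin}, the norm in \eqref{cross} is $O(\tau b^{-1/2}D^{-1})=O(m^{-\gamma})$.

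Suppose next that $j\ne j'$. Treat the $q/a$ diagonal blocks separately. Enlarge $S$ and $T$ to contain all indices of $\mb M_c^T\mb M_{c'}$, which then splits off as an orthogonal tensor factor. What remains is $\mb W_j^T\mb W_{j'}\otimes\mb C$ restricted to two $\tau$-thin sets, where $\mb C$ is the Clifford matrix in \eqref{crossflat}. By Lemma~\ref{normal}, $\mb C$ is a direct sum of copies of $\mb H_h$ with $h=\Omega(m)$, up to signed permutations. By \eqref{nu} and Lemma~\ref{generic}, the norm is
\[
O\big(a^{1/4+\gamma}\tau^{3/4}m^{-3/8}\big)=O\big(m^{\frac3{32}+\frac{3\gamma}8+\frac9{32}-\frac{3\gamma}2-\frac38}\big)=O(m^{-9\gamma/8}).
\]
This proves \eqref{cross}.

The numbers $R$ and $d$ are constants, so \eqref{cross} implies
\[
\Big\|\sum_c\mb v_c^+\Big\|_2^2=\sum_c\|\mb v_c^+\|_2^2+O(m^{-\gamma})
\]
uniformly in $\mb x$. With \eqref{bad} and \eqref{diagonal}, this gives $\big|\|\mb\Phi\mb x\|_2-1\big|\le\delta/5+O(m^{-\gamma})$. For large $m$ the right side is at most $\delta/3$, and then $\big|\|\mb\Phi\mb x\|_2^2-1\big|\le\delta$. \qed

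\section{Conclusions}\label{sec:conc}
The restriction $k\le m$ can be removed from the RIP of Khatri-Rao products without using randomness. At every fixed aspect ratio, explicit factors attain order $m^{2-\epsilon}$ with a RIC bounded away from one, and order $m^{11/8-\epsilon}$ with an arbitrarily small fixed RIC. The results are asymptotic. Their constants are very large, and we do not propose the matrices for practical use.

The exponent $11/8$ comes from three constraints, up to small powers of $m$. Hashing needs $k\le m\tau$, spreading needs $k\le am$, and the fourth moment estimate needs $a\tau^3\le m^{3/2}$. We do not know whether the exponent $2$ can be attained by explicit factors with a small RIC. Our constructions also do not cover $n=m^{2+c}$ for a constant $c>0$.

\appendices
\section{Proof of Lemma~\ref{some}}\label{app:some}
We use three published results. Their constants $C,c>0$ are absolute.

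\emph{Balog-Szemer\'edi-Gowers theorem} (\cite[Thm.~2.29]{TV} with Ruzsa's triangle inequality). Let $K\ge2$, and let $X\subseteq\F^N\times\F^N$ have at least $x^2/K$ elements. Suppose each of the maps $(u,v)\mapsto u,\ v,\ u+v$ takes at most $Kx$ values on $X$. Then there is a set $Q$ of second coordinates of $X$ with $|Q|\ge K^{-C}x$ and $|Q+Q|\le K^Cx$.

\emph{Polynomial Freiman-Ruzsa theorem} \cite{GGMT}. If $Q\subseteq\F^N$ is nonempty and $|Q+Q|\le K|Q|$, then $Q$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|Q|$.

\emph{Dimension expanders} \cite{BY}. For all large $N$ there are at most $C$ explicit linear maps $\Lambda_i$ of $\F^N$ such that $\dim(V+\sum_i\Lambda_iV)\ge(1+c)\dim V$ for every subspace with $\dim V\le N/2$.

Add the transposes to this last family. The number $\dim(V+\Lambda V)-\dim V$ is the rank of the form $w\cdot\Lambda v$ on $V\times V^\perp$. It is unchanged when $(V,\Lambda)$ is replaced by $(V^\perp,\Lambda^T)$. So, for an absolute $c'>0$ and every subspace $V$,
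\begin{equation}\label{dimexp}
\max_i\dim(V+\Lambda_iV)\ge\dim V+c'\min(\dim V,N-\dim V).
\end{equation}

\emph{Step 1: Halving the length.} As in \cite{LZ}, consider the maps $(u,v)\mapsto u,\ v,\ u+v,\ u+\Lambda_iv$ from $\F^{2N}$ to $\F^N$. Let $X\subseteq\F^{2N}$ have size $x^2$, with $x=2^{\alpha N}$. One of the first two images has size at least $x$. Let $Kx/2$ be the largest image size, so that $K\ge2$. In this step, $\lesssim$ and $\gtrsim$ hide factors $K^{O(1)}$.

Discard the pairs whose second coordinate occurs fewer than $x/(2K)$ times. At least half of $X$ remains. The first two theorems give a subspace $V$ with $|V|\le Kx$, and a coset of $V$ containing $\gtrsim x$ of the remaining second coordinates. So the set $X'$ of pairs with second coordinate in this coset has size $\gtrsim x^2$.

Split $X'$ into parts $X'_z$ according to the coset $z$ of $V$ that contains $u$. Different parts have disjoint sets of values of $u$, and also of $u+v$. These two values determine a pair. By the arithmetic-geometric mean inequality, $\sum_z|X'_z|^{1/2}\le Kx$. Hence some part has size at least $(|X'|/(Kx))^2\gtrsim x^2$. It lies in one coset of $V\times V$, so $x\lesssim|V|\le Kx$.

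On that coset, the fibers of $u+\Lambda_iv$ have size $|V|^2/|V+\Lambda_iV|$. The image of the part has size at most $Kx$, so $|V+\Lambda_iV|\lesssim|V|$ for every $i$. Now \eqref{dimexp} gives $\log K\ge c''\min(\alpha,1-\alpha)N$, for an absolute $c''\in(0,1)$. Thus some image of $X$ has size at least $2^{\phi(\alpha)N-1}$, where $\phi(\alpha)=\alpha+c''\min(\alpha,1-\alpha)$.

\emph{Step 2: Iteration.} Put $\beta=\gamma/3$. The function $\phi$ is continuous and increasing, and its iterates tend to $1$ on $(0,1]$. Choose a constant $t$ with $\phi^{\circ t}(\beta/2)>1-\beta$ and $2^{-t}\le\beta/2$. Pad $L$ to a multiple of $2^t$, and compose $t$ halving maps in all possible ways. This gives a constant number of linear maps $\psi:\F^L\to\F^{\ell_0}$, with $\ell_0=\lceil L/2^t\rceil\le\beta L$. For large $L$, every set of size greater than $2^{\beta L}$ has an image of size at least $w=2^{(1-\beta)\ell_0}$.

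\emph{Step 3: Concatenation.} Given a set of size at most $u$, assign each point, if possible, to a map $\psi$ under which its fiber in the set has size at most $u/w$. Every image of the unassigned points has size less than $w$. There are therefore at most $2^{\beta L}$ of them, and we assign them arbitrarily. Each $\psi$ now has fibers of size at most $u/w+2^{\beta L}$ on its part.

Start with $X$, and repeat this inside each fiber, for $j=\lfloor\ell/\ell_0\rfloor\le2^t$ rounds in all. This partitions $X$ into a constant number of parts, indexed by tuples $g=(\psi_1,\dots,\psi_j)$. On its part, $g$ has fibers of size at most $|X|w^{-j}+j2^{\beta L}$. We have $w^j\ge2^{\ell-2\beta L}$. The largest part therefore shows that some $g$ satisfies
\[
|g(X)|=\Omega\big(2^{-2\beta L}\min(|X|,2^\ell)\big).
\]
Pad the outputs with zeros to length $\ell$, and repeat maps so that their number $d$ does not depend on $\ell$.

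\emph{Step 4: Systematic form.} We show that any $d$ linear maps $g_y:\F^L\to\F^\ell$ can be replaced, after a common change of coordinates, by systematic maps $g'_y$ each of whose cells is covered by $2d$ cells of $g_y$. Images then shrink by a factor of at most $2d$, which finishes the proof.

Choose $K_y\subseteq\ker g_y$ of dimension $L-\ell$. Build a subspace $Z$ by repeatedly adding a vector outside $\bigcup_y(Z+K_y)$. This is possible while $\dim Z<\ell-\lceil\log d\rceil$. Then extend $Z$ arbitrarily to dimension $\ell$, so that $|Z\cap K_y|\le2d$. Extend a complement of $Z\cap K_y$ in $K_y$ to a complement $K'_y$ of $Z$ in $\F^L$. Then $K_y\cap K'_y$ has index at most $2d$ in $K'_y$. Let $g'_y$ be the projection onto $Z$ along $K'_y$, in coordinates where $Z=\F^\ell\times0$. \qed

\section{Proof of Lemma~\ref{most}}\label{app:most}
Let $Q=2^v$ be a constant chosen below, and put $w=\lfloor\ell/v\rfloor$ and $\ell'=vw$. If $w=0$, both claims are trivial. Otherwise identify $\F^{\ell'}$ with the field of order $Q^w$. It has dimension $w$ over its subfield $\F_Q$ of order $Q$.

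Let $\psi_1,\dots,\psi_J:\F^L\to\F^{\ell'}$ be the maps of Lemma~\ref{some} with parameter $\gamma/4$, together with three more. When $\ell\le L/2$, these three are two disjoint blocks of $\ell'$ coordinates and their sum. Otherwise they are zero. The number $J$ depends only on $\gamma$. Choose $v$ so that $Q\ge2J$ and $(4J/\eta)^{1/v}\le2^{\gamma/4}$.

Fix distinct $t_1,\dots,t_J\in\F_Q$, with Lagrange interpolation polynomials $P_1,\dots,P_J$. The seeds are the other $d=Q-J$ elements of $\F_Q$. For nonzero field elements $\zeta_i\in\F^{\ell'}$, define
\[
g_y(x)=\sum_iP_i(y)\zeta_i\psi_i(x).
\]

\emph{Intersections of kernels.} Let $\ell\le L/2$ and $y\ne y'$, and choose the $\zeta_i$ independently and uniformly. The ratios $P_i(y)/P_i(y')$ are a common nonzero multiple of $(y'-t_i)/(y-t_i)$, so they are distinct. Thus, if two of the $\psi_i(x)$ are nonzero, the event $g_y(x)=g_{y'}(x)=0$ has probability at most $(2^{\ell'}-1)^{-2}$. Every other $x$ is annihilated by the three added maps, and there are at most $2^{L-2\ell'}$ such points. So exhaustive search finds $\zeta_i$ with $|\ker g_y\cap\ker g_{y'}|=O(2^{L-2\ell})$ for all pairs.

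\emph{Counting points.} Fix a set $Y$ of at least $\eta d$ seeds. Let $X$ be the set of $x$ with $g_y(x)\in\mc K_y$ for all $y\in Y$, and assume it is nonempty. By Lemma~\ref{some}, some $X_0=\zeta_i\psi_i(X)$ satisfies $|X_0|\ge2^{-\gamma L/4}\min(|X|,2^{\ell'})$. A random choice shows that at most $(L+1)Q^w/|X_0|$ translates of $X_0$ cover $\F_Q^w$. Let $\mc K$ be the union of the same translates of $\bigcup_y\mc K_y$. Every point of $\F_Q^w$ then lies on a polynomial curve of degree less than $J$ whose values on $Y$ belong to $\mc K$.

We claim that $|\mc K|\ge(|Y|/(2J))^w$. The argument is that of \cite{DKSS}. If the claim fails, take $s$ large and $\Delta=\lfloor s|Y|/J\rfloor$. Then $\binom{2s+w-1}{w}|\mc K|<\binom{\Delta+w}{w}$, so some nonzero polynomial of degree at most $\Delta$ vanishes to order $2s$ on $\mc K$. Restrict any of its Hasse derivatives of order less than $s$ to one of the curves. The restriction has degree less than $s|Y|$ and at least $s|Y|$ zeros counted with multiplicity, so it is zero. The polynomial thus vanishes to order $s$ at every point of $\F_Q^w$. But its multiplicities sum to at most $\Delta Q^{w-1}<sQ^w$, by \cite[Lemma~8]{DKSS}. This proves the claim.

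Since $|\mc K|\le(L+1)Q^wdu/|X_0|$, we obtain $|X_0|\le(L+1)du(4J/\eta)^w$. Hence
\[
\min(|X|,2^{\ell'})\le(L+1)\,d\,2^{\gamma L/2}u.
\]
Now pass to systematic maps by Step~4 of Appendix~\ref{app:some}. This replaces $u$ by $2du$ in the last bound, and multiplies the sizes of kernel intersections by at most $4d^2$. Part (b) follows. If $u<2^{\ell-\gamma L}$ and $L$ is large, the resulting bound is less than $2^{\ell'}$, so it bounds $|X|$. Summing over the at most $2^d$ sets $Y$ gives (a). \qed

\section{Proof of Lemma~\ref{generic}}\label{app:generic}
A \emph{scrambler} is a random matrix $\mb S=\mb\Sigma_0\mb H\mb\Sigma_1\mb H\mb\Sigma_2\mb H\mb\Sigma_3$, where the $\mb\Sigma_i$ are now diagonal with independent uniform signs. Its transpose is also a scrambler. For $s\times s$ matrices $\mb O,\mb O'$, let $\mb N(\mb O,\mb O')$ have entries $O_{uv}O_{uv'}O'_{u'v}O'_{u'v'}$. Its rows are the pairs $u\ne u'$ and its columns are the pairs $v\ne v'$. Write $Z\prec\xi$ if $(\EE|Z|^p)^{1/p}=O(s^\alpha\xi)$ for all fixed $p$ and $\alpha>0$. This relation respects products, and maxima of polynomially many terms.

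\begin{lemma}\label{scramble}
Let $\mb O=\mb U_1\mb S\mb U_2$, where $\mb U_1,\mb U_2$ are fixed orthogonal matrices and $\mb S$ is a scrambler of order $s$. Let $\mb O'$ be either $\mb O$ or an independent matrix of the same form. Then $\|\mb O\|_{\max}\prec s^{-1/2}$ and $\|\mb N(\mb O,\mb O')\|\prec s^{-1}$, uniformly in the fixed factors.
\end{lemma}
\begin{proof}
Put $\mb V=\mb U_1\mb\Sigma_0\mb H$, $\mb F=\mb V\mb\Sigma_1\mb H$ and $\mb G=\mb H\mb\Sigma_3\mb U_2$, so that $\mb O=\mb F\mb\Sigma_2\mb G$. Let $\mu$ be the largest entry modulus of $\mb V,\mb F,\mb G,\mb O$ and their primed versions. Khintchine's inequality gives $\mu\prec s^{-1/2}$.

Let $\EE_2$ average over $\mb\Sigma_2$ and $\mb\Sigma_2'$. If $\sigma_x$ are the signs of $\mb\Sigma_1$, then
\[
\EE_2[O_{uv}O_{u'v'}]=\sum_{x,x'}\sigma_x\sigma_{x'}V_{ux}V_{u'x'}\Gamma_{xx'},\qquad\mb\Gamma=\mb H\,\diag_i(G_{iv}G_{iv'})\,\mb H.
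\]
The terms with $x=x'$ sum to zero unless $(u,v)=(u',v')$. Also $\|\mb\Gamma\|_F\le\sqrt s\mu^2$. The $L^p$ norm of a quadratic polynomial in independent signs is at most $p-1$ times its $L^2$ norm for $p\ge2$ \cite[Thm.~9.21]{OD}. So this covariance is $\prec s^{-3/2}$ for distinct entries.

An entry of $\EE_2\mb N$ is a sum of at most three products of two such covariances. When $\mb O'=\mb O$, there is also the term $-2\sum_iF_{ui}^2F_{u'i}^2G_{iv}^2G_{iv'}^2$. Each entry is therefore $\prec s^{-3}$, and $\|\EE_2\mb N\|\prec s^{-1}$.

Now flip one sign of $\mb\Sigma_2$ or $\mb\Sigma_2'$. The change in $\mb N$ telescopes into at most four terms. Up to exchanging $u$ with $u'$ or $v$ with $v'$, each has entries $2\alpha_u\beta_vX_{uv'}Y_{u'v}Z_{u'v'}$. Here $|\alpha_u|,|\beta_v|\le\mu$, and $\mb X,\mb Y,\mb Z$ are orthogonal with entries of modulus at most $3\mu$. Testing such a term against matrices $(P_{uu'})$ and $(Q_{vv'})$ gives
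\[
2\Big|\sum_{u',v'}Z_{u'v'}(\mb P^T\diag(\alpha)\mb X)_{u'v'}(\mb Y\diag(\beta)\mb Q)_{u'v'}\Big|\le6\mu^3\|\mb P\|_F\|\mb Q\|_F.
\]
So one flip changes $\mb N$ by at most $24\mu^3$ in operator norm.

Reveal these signs, at most $2s$ of them, one at a time. For $p\ge2$, give random matrices the norm $(\EE\|\cdot\|_{S_p}^p)^{1/p}$, where $S_p$ is the Schatten norm. The squared norm of a sum of martingale differences is at most $p-1$ times the sum of their squared norms \cite{RX}. Hence $\mb N-\EE_2\mb N$ has norm $O(s^{1/2+2/p}(\EE\mu^{3p})^{1/p})$. Since $p$ is arbitrary, $\|\mb N-\EE_2\mb N\|\prec s^{-1}$.
\end{proof}

We now prove Lemma~\ref{generic}. Put $s=\sqrt a$ and $\gamma'=\gamma/10$. Lemma~\ref{tree}, with the lengths repeatedly halved, gives an $(a^{-\gamma/2},\lambda/2)$-spreading family $(\mb V_\omega)$ of order $s$. Apply Lemma~\ref{most} with $L=\log a$, $\ell=L/2$ and parameters $\gamma',\lambda/4$. Using independent scramblers $\mb S_\mu$ of order $a$ and $\mb S_{y,z}$ of order $s$, define
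\[
\mb W_{\mu,y,\omega}=\mb S_\mu\mb P_y\,\diag_z(\mb S_{y,z}\mb V_\omega),\qquad1\le\mu\le\lceil8/\lambda\rceil.
\]
Let $\mb W=\mb W_{\mu,y,\omega}^T\mb W_{\mu',y',\omega'}$. We list the conditions needed on the signs, and then show how to meet them.

\emph{Case 1: $\mu\ne\mu'$.} Conditionally on the scramblers other than $\mb S_{\mu'}$, both $\mb S_\mu^T\mb S_{\mu'}$ and $\mb W$ have the form in Lemma~\ref{scramble}. We require
\begin{equation}\label{req1}
\|\mb S_\mu^T\mb S_{\mu'}\|_{\max}\le a^{-1/2+\gamma'},\qquad\|\mb N(\mb W,\mb W)\|\le a^{-1+\gamma'}.
\end{equation}
By Lemma~\ref{step}, the first condition makes the family $(a^{-\gamma},\lambda)$-spreading. In $\kappa(\mb W)$, the coefficients with $u=u'$ are nonnegative and sum to $a$. The same holds for $v=v'$. Hence $\kappa(\mb W)\le a^2\|\mb N(\mb W,\mb W)\|+2a\le3a^{1+\gamma'}$.

\emph{Case 2: $\mu=\mu'$ and $y=y'$.} Then $\mb W$ is block diagonal, with orthogonal blocks $\mb O$ of order $s$. Each satisfies $\kappa(\mb O)\le\sum_{u,u'}(\sum_v|O_{uv}O_{u'v}|)^2\le s^2=a$.

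\emph{Case 3: $\mu=\mu'$ and $y\ne y'$.} With $\mb T=\mb T_y+\mb T_{y'}$, we have
\[
W_{(z,u),(z',v)}=\sum_{f:\,\mb Tf=z+z'}(\mb S_{y,z}\mb V_\omega)_{fu}\,(\mb S_{y',z'}\mb V_{\omega'})_{fv}.
\]
By Lemma~\ref{most}(b), the range of $f$ splits into $O(1)$ sets on which $\mb T$ is injective. Extend each of these restrictions to a bijection of $\F^\ell$. This writes $\mb W$ as a sum of $O(1)$ matrices with entries
\[
\widetilde W_{(z,u),(z',v)}=\chi(z,z')\,O_z(u,z')\,O'_{z'}(v,z),\qquad\chi(z,z')\in\{0,1\},
\]
where the $\mb O_z$ and $\mb O'_{z'}$ are independent matrices of the form in Lemma~\ref{scramble}. We require, for all indices and likewise for the primed matrices,
\begin{equation}\label{req2}
\|\mb O_z\|_{\max}\le s^{-1/2+\gamma'},\qquad\|\mb N(\mb O_{z_1},\mb O_{z_2})\|\le s^{-1+\gamma'}.
\end{equation}

Take vectors $\mb p,\mb q$ as in the definition of $\kappa(\widetilde{\mb W})$. For pairs $Z=(z_1,z_2)$ and $Z'=(z_1',z_2')$, put
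\[
\mb f(Z,Z')=\sum_{u_1,u_2}\prod_{i,j=1}^2O_{z_i}(u_i,z'_j)\;\mb p_{(z_1,u_1),(z_2,u_2)}.
\]
Define $\mb g(Z',Z)$ in the same way from the $\mb O'_{z'}$ and $\mb q$. The sum defining $\kappa$ has modulus at most $\sum_{Z,Z'}\|\mb f(Z,Z')\|_2\|\mb g(Z',Z)\|_2$.

If $z_1'=z_2'$, the coefficients in $\mb f$ are nonnegative and sum to one, so $\|\mb f\|_2\le1$. For the other $Z'$, separate the terms with $u_1\ne u_2$ from those with $u_1=u_2$. By \eqref{req2}, every $Z$ satisfies
\[
\Big(\sum_{z_1'\ne z_2'}\|\mb f(Z,Z')\|_2^2\Big)^{1/2}\le s\cdot s^{-1+\gamma'}+s^2\cdot s^{-2+4\gamma'}\le B,\qquad B=2s^{4\gamma'}.
\]
The same bounds hold for $\mb g$. By the Cauchy-Schwarz inequality, the terms in which neither pair is diagonal contribute at most $s^2B^2$. Those in which exactly one is diagonal contribute at most $2s^2B$, and the rest at most $s^2$. Hence $\kappa(\widetilde{\mb W})\le9a^{1+4\gamma'}$.

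In all three cases, Lemma~\ref{fourth} gives $\nu(\mb W)=O(a^{1/4+\gamma'})$. This is at most $a^{1/4+\gamma}$ for large $a$.

\emph{Finding the signs.} There are $O(a)$ conditions in \eqref{req1} and \eqref{req2}. In each, replace the operator norm by the Schatten $p$-norm and the largest entry by the entrywise $\ell_p$-norm. Divide by the required bound, raise to the power $p$, and sum over the conditions. By Lemma~\ref{scramble}, the mean of this sum tends to zero if $p$ is a large even constant. The sum is a polynomial of degree $O(p)$ in $O(a)$ signs. It has the same mean under an $O(p)$-wise independent distribution, which has an explicit sample space of polynomial size \cite{ABI}. Searching that space gives signs for which the sum is below one, and these signs satisfy every condition. \qed

\begin{thebibliography}{99}
\bibitem{KR} C.~G. Khatri and C.~R. Rao, ``Solutions to some functional equations and their applications to characterization of probability distributions,'' \emph{Sankhy\=a Ser.~A}, vol.~30, pp.~167--180, 1968.
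\bibitem{CT} E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~4203--4215, 2005.
\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{PV} P.~Pal and P.~P. Vaidyanathan, ``Pushing the limits of sparse support recovery using correlation information,'' \emph{IEEE Trans. Signal Process.}, vol.~63, pp.~711--726, 2015.
\bibitem{SB} N.~D. Sidiropoulos and R.~Bro, ``On the uniqueness of multilinear decomposition of N-way arrays,'' \emph{J. Chemometrics}, vol.~14, pp.~229--239, 2000.
\bibitem{KM} S.~Khanna and C.~R. Murthy, ``On the restricted isometry of the columnwise Khatri-Rao product,'' \emph{IEEE Trans. Signal Process.}, vol.~66, pp.~1170--1183, 2018; corrections, vol.~67, pp.~2387--2388, 2019; arXiv:1709.05789.
\bibitem{FJ} A.~Fengler and P.~Jung, ``On the restricted isometry property of centered self Khatri-Rao products,'' arXiv:1905.09245, 2019.
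\bibitem{ALPT} R.~Adamczak, A.~E. Litvak, A.~Pajor, and N.~Tomczak-Jaegermann, ``Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling,'' \emph{Constr. Approx.}, vol.~34, pp.~61--88, 2011.
\bibitem{BDFKK} J.~Bourgain, S.~Dilworth, K.~Ford, S.~Konyagin, and D.~Kutzarova, ``Explicit constructions of RIP matrices and related problems,'' \emph{Duke Math. J.}, vol.~159, pp.~145--185, 2011.
\bibitem{KuMi} C.~K\"ummerle and D.~G. Mixon, ``Explicit restricted isometries with $k=m^{2/3-o(1)}$,'' arXiv:2611.14475, 2026.
\bibitem{GLR} V.~Guruswami, J.~R. Lee, and A.~Razborov, ``Almost Euclidean subspaces of $\ell_1^N$ via expander codes,'' \emph{Combinatorica}, vol.~30, pp.~47--68, 2010.
\bibitem{LZ} X.~Li and Y.~Zhong, ``Explicit directional affine extractors and improved hardness for linear branching programs,'' in \emph{Proc. CCC}, 2024; arXiv:2304.11495.
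\bibitem{DW} Z.~Dvir and A.~Wigderson, ``Kakeya sets, new mergers, and old extractors,'' \emph{SIAM J. Comput.}, vol.~40, pp.~778--792, 2011.
\bibitem{DKSS} Z.~Dvir, S.~Kopparty, S.~Saraf, and M.~Sudan, ``Extensions to the method of multiplicities, with applications to Kakeya sets and mergers,'' \emph{SIAM J. Comput.}, vol.~42, pp.~2305--2328, 2013. Numbering as in arXiv:0901.2529.
\bibitem{Indyk} P.~Indyk, ``Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$,'' in \emph{Proc. STOC}, 2007.
\bibitem{FHS} O.~Fawzi, P.~Hayden, and P.~Sen, ``From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking,'' \emph{J. ACM}, vol.~60, no.~6, 2013.
\bibitem{AEL} N.~Alon, J.~Edmonds, and M.~Luby, ``Linear time erasure codes with nearly optimal recovery,'' in \emph{Proc. FOCS}, 1995.
\bibitem{Bourgain} J.~Bourgain, ``More on the sum-product phenomenon in prime fields and its applications,'' \emph{Int. J. Number Theory}, vol.~1, pp.~1--32, 2005.
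\bibitem{CCKS} A.~R. Calderbank, P.~J. Cameron, W.~M. Kantor, and J.~J. Seidel, ``$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets,'' \emph{Proc. London Math. Soc.}, vol.~75, pp.~436--480, 1997.
\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai, ``A fast and simple randomized parallel algorithm for the maximal independent set problem,'' \emph{J. Algorithms}, vol.~7, pp.~567--583, 1986.
\bibitem{TV} T.~Tao and V.~Vu, \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem{GGMT} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol.~201, pp.~515--549, 2025.
\bibitem{BY} J.~Bourgain and A.~Yehudayoff, ``Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders,'' \emph{Geom. Funct. Anal.}, vol.~23, pp.~1--41, 2013.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
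\bibitem{RX} \'E.~Ricard and Q.~Xu, ``A noncommutative martingale convexity inequality,'' \emph{Ann. Probab.}, vol.~44, pp.~867--882, 2016.
\end{thebibliography}
\end{document}
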